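\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\dd}{\mathrm{d}}

\title{Worst-case convergence rates of the diagonal-valued Cauchy transform
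for permutation invariant random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be independent Hermitian random matrices of size $N$, one of
them permutation invariant. We ask how well their free sum over the diagonal
approximates $A+B$ when nothing else is assumed. We construct sparse matrices
with large entries for which the mean square error on the diagonal of the
resolvent at $z=i$, and the Kolmogorov distance between the mean spectral
measures, are at least $cN^{-1/2}$. Conversely, both are $O(N^{-1/200})$ for all
such $A$ and $B$, and $i$ may be replaced by any deterministic diagonal matrix
with imaginary part at least one. The best general rate is thus polynomial, with
exponent at most $1/2$. If the diagonal matrix may depend on $A$ and $B$, the
worst normalized error lies between $c/\log N$ and $C\log\log N/\log N$ (the
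lower bound for $N$ divisible by three).
\end{abstract}

\tableofcontents

\section{Introduction}

Free probability predicts the spectrum of a sum of two large matrices in generic
position. When one summand is conjugated by a Haar unitary matrix, the
prediction is the free additive convolution, by Voiculescu's theorem
\cite{Voi}. Quantitative results in this setting are due to Chatterjee
\cite{Cha} and Kargin \cite{Kar}. Bao, Erd\H{o}s and Schnelli \cite{BES} reached
the rate $N^{-1+\varepsilon}$ for the eigenvalue counting function in the bulk,
for bounded matrices.

If the summand is only conjugated by a uniform permutation matrix, the limit is
described by Male's traffic independence \cite{Mal}. Au, C\'ebron, Dahlqvist,
Gabriel and Male \cite{ACDGM} showed, under bounds on operator norms or on graph
sums, that the summands are then asymptotically free over the diagonal matrices.
The closest work to ours is that of Imbert \cite{Imb}, who made this
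quantitative. Write $G_X(D)$ for the diagonal of $(D-X)^{-1}$, and $a+b$ for the
free sum of $A$ and $B$ over the diagonal. Imbert bounds
\begin{equation}\label{eq:intro}
\E\frac1N\|G_{A+B}(D)-G_{a+b}(D)\|_F^2
\end{equation}
in two situations. Theorem 2.6 of \cite{Imb} assumes bounds on traffic moments
and Schatten norms of growing order, takes $D=zI$ with $|z|$ large, and gives at
best $N^{-\beta/\log\log N}$. Theorem 2.7 of \cite{Imb} gives a power of $N$ for
sparse bounded matrices and $\Im D>\|A\|+\|B\|$. Both rest on expanding the
resolvent into moments.

We study how far these assumptions can be relaxed, and at what price. Keep only
independence and permutation invariance, and let $D$ be deterministic with
$\Im D\geq1$. Since the matrices may be rescaled, this covers arbitrarily small
spectral scales.

Our first result is an obstruction. Theorem \ref{thm:lower} gives a weighted
forest $A$ and a weighted random perfect matching $B$ for which \eqref{eq:intro}
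is at least $cN^{-1/2}$. The error is a bias: the \emph{mean} spectral measures
of $A+B$ and $a+b$ are at Kolmogorov distance at least $cN^{-1/2}$. This distance
is scale invariant, so a Kolmogorov rate of order $N^{-1}$ fails even in the
sparse bounded class of \cite{Imb}.

Our second result shows that no example can rule out a polynomial rate. By
Theorem \ref{thm:upper}, both errors are $O(N^{-1/200})$, with an absolute
constant. Thus every moment, norm and sparsity assumption of \cite{Imb} can be
dropped, and the rate is still better than $N^{-\beta/\log\log N}$. We know of no
earlier polynomial rate in this generality. Within its own range, Theorem 2.7 of
\cite{Imb} may give a larger exponent than ours.

Finally, the polynomial rate is lost if $D$ may depend on the matrices. Theorem
\ref{thm:uniform} shows that the worst-case rate then becomes $1/\log N$, up to
a factor $\log\log N$.

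The best exponent for deterministic $D$ therefore lies in $[1/200,1/2]$. We do
not determine it. We expect $1/2$, and have not optimized $1/200$.

Several of our tools are known. Modeling a cover by free Haar unitaries is
standard, see \cite{GVK}. The determinant $\det(1-\U S)$ comes from the theory of
quantum graphs \cite{KS}. Lemma \ref{lem:bethe} is a version for contractions of
the Ihara and Bethe type formulas of \cite{Ana,BBGSS}, and its fixed point is
obtained as in operator-valued subordination \cite{BMS}. What we add is a way to
remove the free unitaries in stages, in an order adapted to the permutation, with
a new normalization at each stage.

\paragraph{Organization of the paper}
Section 2 introduces the free sum and states the three theorems. The examples
are built in Section 3. Section 4 recasts the problem in terms of contractions.
The upper bounds are proved in Section 5, using a covering estimate from the
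appendix.

\section{Statement of the main theorems}

\subsection{The free sum over the diagonal}

The letters $c,C$ denote positive absolute constants, which may change from line
to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the
Frobenius norm and $\HH$ for the upper half-plane.

Let $(\A,\tau)$ be the von Neumann algebra of the free group on $u_1,u_2,\dots$,
with its canonical trace. For $X\in\M_d(\A)$, set
$\Delta(X)=\diag(\tau(X_{jj}))$ and $\tr X=\sum_j\tau(X_{jj})$. A matrix is
\emph{scalar} if its entries lie in $\C$. Let $\D_N$ be the algebra of scalar
diagonal matrices and $U=\diag(u_1,\dots,u_N)$.

\begin{lemma}
The algebras $\M_N(\C)$ and $U^*\M_N(\C)U$ are free over $\D_N$ with respect to
$\Delta$. Conjugation by $U$ preserves $\D_N$-valued distributions.
\end{lemma}

\begin{proof}
Consider an alternating product of at least two matrices with zero diagonal. Its
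entries are linear combinations of nonempty words
$u_{i_1}^{-1}u_{j_1}u_{i_2}^{-1}u_{j_2}\cdots$ with $i_k\neq j_k\neq i_{k+1}$.
These words are reduced, so they have trace zero. For the second claim, $U$
commutes with $\D_N$ and $\Delta(U^*XU)=\Delta(X)$.
\end{proof}

Hence $a+b:=A+U^*BU$ has the same $\D_N$-valued distribution as the free sum
constructed in \cite[Section 3]{Imb}. For $D\in\D_N$ with
$\eta(D):=\min_j\Im D_{jj}>0$, put $G_X(D)=\Delta((D-X)^{-1})$ and
\[
\Err(D):=\frac{\eta(D)^2}{N}\,\|G_{A+B}(D)-G_{a+b}(D)\|_F^2 .
\]
This error is at most $4$, and is unchanged when $A$, $B$ and $D$ are multiplied
by the same positive number. Let $\mu_X$ be the spectral measure of $X$ for
$\frac1N\tr$. The Kolmogorov distance $\dK$ is the uniform distance between
distribution functions.

For a permutation $\sigma$, set $B^\sigma_{jk}=B_{\sigma(j)\sigma(k)}$. A random
matrix $B$ is \emph{permutation invariant} if every $B^\sigma$ has the law of
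$B$.

\subsection{Main theorems and outline of the proofs}

\begin{theorem}\label{thm:lower}
Let $N=4m^2$ with $m\geq1$. There are a deterministic real symmetric matrix $A$
with at most four nonzero entries per row, and a fixed multiple $B$ of the
adjacency matrix of a uniform perfect matching of $\{1,\dots,N\}$, such that
\[
\E\,\Err(iI)\geq\frac{1}{300\sqrt N},\qquad
\dK(\E\mu_{A+B},\E\mu_{a+b})\geq\frac1{100\sqrt N}.
\]
\end{theorem}

The norms of these matrices depend on $N$. After rescaling them to be at most
one, the second bound is unchanged, and the first holds at $i\eta I$ for some
$\eta=\eta_N>0$.

\begin{theorem}\label{thm:upper}
Let $A$ and $B$ be independent Hermitian random matrices of size $N$, one of them
permutation invariant. For every deterministic $D\in\D_N$ with $\eta(D)>0$,
\[
\E\,\Err(D)\leq CN^{-1/200}.
\]
Moreover, $\E\,\dK(\mu_{A+B},\mu_{a+b})\leq CN^{-1/200}$.
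\end{theorem}

\begin{theorem}\label{thm:uniform}
Let $N\geq3$. The suprema below run over all $D\in\D_N$ with $\eta(D)>0$.
\begin{enumerate}
\item If $3$ divides $N$, $A$ is the adjacency matrix of $N/3$ disjoint triangles
and $B=A^\sigma$, then $\sup_D\Err(D)\geq c/\log N$ for every permutation
$\sigma$.
\item For all $A,B$ as in Theorem \ref{thm:upper},
$\E\sup_D\Err(D)\leq C\log\log N/\log N$.
\end{enumerate}
\end{theorem}

In the first example, large potentials suppress every edge of the matching
except those that close a cycle within one tree of the forest. About $\sqrt N$
such cycles survive, and the free sum unrolls each of them.

For the upper bounds, we pass from $a+b$ to $A+B$ by setting the $u_k$ equal to
$1$ one at a time, and we follow $\Im\tr\log(D-\cdot)$. Suppose $n$ unitaries
remain. A Schur complement reduces the problem to a matrix of size $2n$, and a
well-chosen Cayley transform makes it stable under small perturbations. This
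transform depends on the permutation. However, at accuracy $\gamma$ there are
only $\gamma^{-O(n)}$ choices for it, against $n!$ permutations. This lets us
remove half of the remaining unitaries at cost $O(n\sqrt\gamma)$, and then start
again.

\section{Explicit construction of the examples}

We shall use the following consequence of the block inversion formula. Let $H$
and $W$ be bounded and self-adjoint, let $\Pi$ be the projection on $\ker W$, and
assume that $W$ is invertible on $(\ker W)^\perp$. Then, for $z\in\HH$, in norm,
\begin{equation}\label{eq:compress}
\lim_{\Omega\to\infty}(z-\Omega W-H)^{-1}=\Pi(z-\Pi H\Pi)^{-1}\Pi .
\end{equation}

\subsection{Combs and a random matching}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Split the indices into $m$ \emph{combs}, each made of $2m$ \emph{spine} sites and
$2m$ \emph{teeth}. Put $\lambda_t=1+t/m$ for $1\leq t\leq m$. Let $V$ be the
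diagonal matrix on the teeth which equals $\lambda_t$ on half of the teeth of
comb $t$ and $1/\lambda_t$ on the other half.

For $\varepsilon>0$, the matrix $(1+\varepsilon\min(j,k))_{j,k\leq 2m}$ is the
covariance of a Gaussian random walk, so its inverse is tridiagonal. Let $Q$ be
the direct sum of $m$ copies of this inverse, and let $M$ be the adjacency matrix
of the random matching. Listing the spine sites first, comb by comb, set
\[
A=\begin{pmatrix}-\Theta^2Q&\Theta I\\ \Theta I&\Omega V-I\end{pmatrix},
\qquad B=-\Omega M .
\]
We let $\Theta\to\infty$, then $\varepsilon\to0$, then $\Omega\to\infty$, with
$N$ fixed. As there are finitely many matchings, it suffices to obtain better
constants than the stated ones in this limit.

\emph{The limiting resolvent.} We treat $H=A+U^*BU$ for the free unitaries and
for $U=I$ together. Let $W$ be $V$ minus the restriction of $U^*MU$ to the teeth.
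By block inversion,
\[
\lim_{\Theta\to\infty}(i-H)^{-1}=0\oplus(1+i-\Omega W-Q^{-1})^{-1}.
\]
As $\varepsilon\to0$, $Q^{-1}$ tends to the direct sum $\mathsf J$ of $m$ all-ones
matrices. The last limit is given by \eqref{eq:compress}.

The matrix $W$ is a direct sum of nonzero scalars and of blocks
$\left(\begin{smallmatrix}v&-w^*\\-w&v'\end{smallmatrix}\right)$, one for each
pair of matched teeth. Here $w=1$ for $A+B$, and $w$ is a Haar unitary for $a+b$.
The spectrum of a block does not depend on $w$. It contains $0$ exactly when
$vv'=1$, that is, when the two teeth lie in opposite halves of one comb. Call
such a pair \emph{resonant}. With $v=\lambda=\lambda_t$, its kernel is the range
of the isometric column $(1,\lambda w)^T/\sqrt{1+\lambda^2}$.

Suppose comb $t$ contains $k$ resonant pairs. In these coordinates, its block of
$\Pi\mathsf J\Pi$ is $\xi^*\xi$, where $\xi$ is the row with entries
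$(1+\lambda w_j)/\sqrt{1+\lambda^2}$. Its contribution to the trace of the
limiting resolvent is $(k-1)/(1+i)+g$, where
\[
g=\tau\big((1+i-\xi\xi^*)^{-1}\big),\qquad
\xi\xi^*=\sum_{j=1}^k(1+\theta\Re w_j),\qquad
\theta=\frac{2\lambda}{1+\lambda^2}\in[\tfrac45,1].
\]
Always $|\Re g|\leq1/2$. If $k=0$, the two models agree. If $k=1$, then
$\Re g=-\theta/(1+\theta^2)\leq-2/5$ for $A+B$, while $\Re g=0$ for $a+b$ by the
symmetry $w\to-w$. In that case the diagonal entry at the second tooth of the
pair is $g\lambda^2/(1+\lambda^2)$, so it differs by at least $1/5$ between the
models.

\emph{Counting resonant pairs.} For each comb,
\[
\E k=\frac{m^2}{N-1}\geq\frac14,\qquad
\E k(k-1)=\frac{m^2(m-1)^2}{(N-1)(N-3)}\leq\frac1{16}.
\]
Thus $\P(k=1)\geq\E k(2-k)\geq3/16$ and $\P(k\geq2)\leq1/32$. In the limit,
\[
\E\,\Err(iI)\geq\frac mN\cdot\frac3{16}\cdot\frac1{25}=\frac3{800\sqrt N},
\]
and
\[
\frac1N\E\Re\tr\big(G_{a+b}(iI)-G_{A+B}(iI)\big)
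\geq\frac mN\Big(\frac3{16}\cdot\frac25-\frac1{32}\Big)=\frac7{320\sqrt N}.
\]
The function $x\mapsto\Re(i-x)^{-1}$ has total variation $2$. For finite
parameters, the left side of the last display is therefore at most
$2\dK(\E\mu_{A+B},\E\mu_{a+b})$. Since $3/800>1/300$ and $7/640>1/100$, the
theorem follows.
\end{proof}

\subsection{Triangles and an adapted diagonal matrix}

\begin{proof}[Proof of Theorem \ref{thm:uniform}, part 1]
Form a bipartite multigraph whose vertices are the triangles of $A$ and those of
$B$. Each index is an edge, joining the two triangles which contain it. This
multigraph is cubic and has $2N/3$ vertices. A cubic multigraph on $v$ vertices
has at least $cv/\log v$ vertex-disjoint cycles, a double edge counting as a
cycle (\cite{EP}, see \cite[Lemma 2.3.1]{Die}). Fix such a family of cycles.

At the indices on none of these cycles, take $D_{jj}=\Omega+i\eta$ and let
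$\Omega\to\infty$. By \eqref{eq:compress}, this deletes them. Each triangle keeps
zero or two indices, so what remains of $A+U^*BU$ is a direct sum over the
cycles.

Label the indices of one cycle by $\mathbb Z/\ell\mathbb Z$. After conjugation by
a diagonal unitary, which preserves $\Delta$, its block is the adjacency matrix
of an $\ell$-cycle in which one edge carries a unitary $w$. For $A+B$ we have
$w=1$. For $a+b$, $w$ is a nonempty reduced word, hence a Haar unitary, and
$G_{a+b}$ is obtained by averaging over $w$ on the unit circle.

Set $\psi_0=\sqrt\ell$ and $\psi_j=1$ for $j\neq0$, and take
$D_{jj}=(\psi_{j-1}+\psi_{j+1})/\psi_j+i\eta$. The quadratic form of $\Re D$
minus the block is
\[
f\longmapsto\sum_j\psi_j\psi_{j+1}
\Big|\frac{f_j}{\psi_j}-w_j\frac{f_{j+1}}{\psi_{j+1}}\Big|^2,
\]
where one $w_j$ equals $w$ and the others equal $1$. Its kernel is $\C\psi$ if
$w=1$ and is trivial otherwise. As $\eta\to0$, dominated convergence gives
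\[
i\eta\,G_{A+B}(D)_{00}\to\frac{\ell}{2\ell-1}\geq\frac12,\qquad
i\eta\,G_{a+b}(D)_{00}\to0 .
\]
Each cycle thus contributes at least $1/(4N)$ to the limit of $\Err(D)$.
\end{proof}

\section{Scattering notions and normalization}

We use the principal logarithm of $X\in\M_d(\A)$ when $\Im X>0$ or $\|1-X\|<1$.
It satisfies $\dd\tr\log X=\tr(X^{-1}\dd X)$. By differentiating along a path,
one sees that $\tr\log$ is additive under Schur complementation in either domain,
and under products near the identity. Likewise, when $\Im X>0$, the number
$\Im\tr\log X$ is invariant under congruence by a positive definite scalar
matrix. It lies in $[0,\pi d]$, by the formula
$\log X=\int_0^\infty((1+t)^{-1}-(X+t)^{-1})\dd t$ applied to $X$ and $-X^{-1}$.

\subsection{Networks and scattering matrices}

\begin{definition}
Take $n$ left \emph{ports} and $n$ right ports. A \emph{network} is a scalar
matrix $Z$ indexed by these $2n$ ports, with $\Im Z>0$. A \emph{matching}
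$\sigma$ is a set of $n$ disjoint \emph{links} $e=(p,q)$, with $p$ a left port
and $q$ a right port. We write $\bar p=q$ and $\bar q=p$.
\end{definition}

Let $K\subset\sigma$. We call its links \emph{closed}. Put $v_e=1$ for $e\in K$,
and let the other $v_e$ be distinct free generators. Let $J_K$ be the
$2n\times n$ matrix with columns $\delta_p+v_e\delta_q$, and define
\[
\Phi_K(Z)=\Im\tr\log(J_K^*ZJ_K)\in[0,\pi n].
\]
The dependence on $\sigma$ is implicit. Our main example, for
$0<\eta\leq\eta(D)$, is
\begin{equation}\label{eq:Z}
Z=(D-A-i\eta/2)\oplus(i\eta/2-B),\qquad\text{with links }(k,\sigma(k)).
\end{equation}
Here $J_K^*ZJ_K$ equals $D-A-U^*B^\sigma U$ for $K=\emptyset$, and $D-A-B^\sigma$
for $K=\sigma$.

Closed links can be eliminated. Restrict the form $Z$ to the span of the vectors
$\delta_p+\delta_q$, $(p,q)\in K$, and of the $\delta_r$ with $r$ not covered by
$K$. Then take the Schur complement onto the latter vectors. This gives a network
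$Z/K$ on the remaining ports, which depends only on $Z$ and $K$. For
$K'\subset\sigma\setminus K$,
\begin{equation}\label{eq:schurZ}
\Phi_{K\cup K'}(Z)-\Phi_K(Z)=\Phi_{K'}(Z/K)-\Phi_\emptyset(Z/K).
\end{equation}

\begin{definition}
A \emph{gauge} is a diagonal matrix $\zeta$ indexed by the ports, with entries in
$\HH$. It is \emph{adapted} to $\sigma$ if $\zeta_{\bar p}=-\overline{\zeta_p}$
for all $p$. With $Y=\Im\zeta$, the \emph{scattering matrix} of $Z$ in this gauge
is
\[
S^\zeta=(i-Z^\zeta)(i+Z^\zeta)^{-1},\qquad
Z^\zeta=Y^{-1/2}(Z+\Re\zeta)Y^{-1/2}.
\]
\end{definition}

Since $\Im Z^\zeta>0$, we have $\|S^\zeta\|<1$. For any scalar matrix $S$ on the
ports with $\|S\|<1$, put
\[
L_K(S)=\tr\log(1-\U_KS),\qquad
\U_K=\bigoplus_{e\in\sigma}\begin{pmatrix}0&v_e^*\\v_e&0\end{pmatrix}.
\]
We abbreviate $\U=\U_\emptyset$ and
$\F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

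\begin{lemma}\label{lem:cayley}
If $\zeta$ is adapted to $\sigma$, then $\Phi_K(Z)-\Im L_K(S^\zeta)$ does not
depend on $K$.
\end{lemma}

\begin{proof}
Adaptedness gives $J_K^*(\Re\zeta)J_K=0$, and $Y$ is constant on each link. So
$J_K^*Z^\zeta J_K$ is congruent to $J_K^*ZJ_K$ by a positive diagonal matrix, and
we may assume $\zeta=iI$. With the projection $\Pi=(1+\U_K)/2=J_KJ_K^*/2$,
\[
(1-\U_KS^\zeta)(i+Z)=2\big(i(1-\Pi)+\Pi Z\big).
\]
The right side is block triangular, with diagonal blocks $2i$ and $2\Pi Z\Pi$.
Therefore $L_K(S^\zeta)+\tr\log(i+Z)-\tr\log(J_K^*ZJ_K)$ has zero differential in
$Z$. Its value at $Z=iI$ does not depend on $K$.
\end{proof}

Split the ports into two groups, numbered $1$ and $2$. For a scalar contraction
$\Lambda_1$ on the first group, define
\[
S[\Lambda_1]=S_{22}+S_{21}(1-\Lambda_1S_{11})^{-1}\Lambda_1S_{12}.
\]
This is the map $x_2\mapsto(Sx)_2$ on the vectors $x$ with
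$x_1=\Lambda_1(Sx)_1$.

\begin{lemma}\label{lem:term}
Let $\|S\|<1$. Then $\|S[\Lambda_1]\|\leq\|S\|$. If
$\Lambda=\Lambda_1\oplus\Lambda_2$, where $\Lambda_2$ is a contraction with
entries in $\A$, then
\begin{align*}
\tr\log(1-\Lambda S)&=\tr\log(1-\Lambda_1S_{11})
+\tr\log(1-\Lambda_2S[\Lambda_1]),\\
\big(S(1-\Lambda S)^{-1}\big)_{22}
&=S[\Lambda_1](1-\Lambda_2S[\Lambda_1])^{-1}.
\end{align*}
\end{lemma}

\begin{proof}
For $x$ as above, $\|x_1\|\leq\|(Sx)_1\|$. Hence
$\|(Sx)_2\|^2\leq\|S\|^2\|x\|^2-\|x_1\|^2\leq\|S\|^2\|x_2\|^2$. The first identity
is Schur complementation. The second follows by solving $x=\Lambda Sx+(0,y)$ for
$(Sx)_2$.
\end{proof}

In particular, with $S[K]:=S[\bigoplus_{e\in K}\F]$ and
$K'\subset\sigma\setminus K$,
\begin{equation}\label{eq:schurS}
L_{K\cup K'}(S)-L_K(S)=L_{K'}(S[K])-L_\emptyset(S[K]).
\end{equation}
Also, if $S,S'$ have size $d$ and norm at most $1-\gamma$, and $\Lambda$ is a
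contraction, then differentiation along the segment gives
\begin{equation}\label{eq:lip}
|\tr\log(1-\Lambda S)-\tr\log(1-\Lambda S')|
\leq\gamma^{-1}\sqrt d\,\|S-S'\|_F .
\end{equation}

\subsection{A Bethe formula and its stability}

Fix $\sigma$. For a scalar diagonal matrix $\Gamma$ with $\|\Gamma\|<1$, set
\[
R=S(1-\Gamma S)^{-1},\qquad w=\diag(1-\Gamma_p\Gamma_{\bar p}),\qquad
\Sigma=\diag(\Gamma_{\bar p}/w_p).
\]
The matrix $w$ takes a single value $w_e$ on each link $e$. Define
\[
\B(S,\Gamma)=\tr\log(1-\Gamma S)-\sum_{e\in\sigma}\log w_e .
\]
We call $\Gamma$ a \emph{fixed point} for $S$ if $\Delta(R)=\Sigma$. Since
$\partial\B/\partial\Gamma_p=\Sigma_{pp}-R_{pp}$, fixed points are critical points
of $\B(S,\cdot)$.

Let $\rho_p(\Gamma)$ be the number $S[\Lambda_1]$, where $\Lambda_1$ is $\Gamma$
restricted to the ports other than $p$. Lemma \ref{lem:term} gives
$R_{pp}=\rho_p/(1-\Gamma_p\rho_p)$. So $\Gamma$ is a fixed point if and only if
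\begin{equation}\label{eq:fp}
\Gamma_{\bar p}=\rho_p(\Gamma)\quad\text{for all }p .
\end{equation}
We also record two identities, the first of which is checked link by link:
\begin{equation}\label{eq:alg}
(\U_K-\Gamma)^{-1}=\Sigma+w^{-1}\U_K,\qquad
1-\U S=\big(1-(\U-\Gamma)R\big)(1-\Gamma S).
\end{equation}

\begin{lemma}\label{lem:bethe}
If $\|S\|<1$, there is a unique fixed point $\Gamma$. It is holomorphic in $S$,
satisfies $\|\Gamma\|\leq\|S\|$, and $L_\emptyset(S)=\B(S,\Gamma)$.
\end{lemma}

\begin{proof}
The map defined by \eqref{eq:fp} is holomorphic from the unit polydisc into the
closed polydisc of radius $\|S\|$. By the Earle--Hamilton theorem \cite{EH}, a
holomorphic self-map of a bounded domain in $\C^d$ with relatively compact image
has a unique fixed point, to which its iterates converge. The iterates of $0$ are
bounded holomorphic functions of $S$, so their limit is holomorphic.

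It now suffices to prove the formula for small $S$. By \eqref{eq:alg},
\[
1-\U S=(1-\Gamma\U)\,w^{-1}\big(1-w\U(R-\Sigma)\big)(1-\Gamma S),
\]
and all four factors are near the identity. The first two contribute
$\sum_e\log w_e$ and $-2\sum_e\log w_e$ to $\tr\log$. The third contributes zero.
Indeed, $R-\Sigma$ has zero diagonal, so the entries of $(w\U(R-\Sigma))^j$,
$j\geq1$, involve only reduced words of length $j$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\|S\|\leq1-\gamma$ and $\|\Gamma\|<1$. If $\delta:=\Delta(R)-\Sigma$ has norm
at most $\gamma/12$, then
$|L_\emptyset(S)-\B(S,\Gamma)|\leq32\gamma^{-2}\|\delta\|_F^2$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, put $R_t=R-t\delta$. The matrix $(1+R\Gamma)^{-1}=1-S\Gamma$ has
norm at most $2$, so $\|(1+R_t\Gamma)^{-1}\|\leq3$. Let
$S_t=(1+R_t\Gamma)^{-1}R_t$. Then
\[
S_t-S=-t(1+R_t\Gamma)^{-1}\delta\,(1-\Gamma S),
\]
so $\|S_t\|\leq1-\gamma/2$. Also $R_t=S_t(1-\Gamma S_t)^{-1}$.

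Set $f(t)=L_\emptyset(S_t)-\B(S_t,\Gamma)$. By construction, $\Gamma$ is the fixed
point for $S_1$. Lemma \ref{lem:bethe} and criticality give $f(1)=f'(1)=0$. By
\eqref{eq:alg}, the matrix $T_t=1-(\U-\Gamma)R_t$ equals
$(1-\U S_t)(1-\Gamma S_t)^{-1}$. Hence $\|T_t^{-1}\|\leq4/\gamma$ and
$f'=\tr(T_t^{-1}(\U-\Gamma)\delta)$. It follows that
\[
|f''|=\big|\tr\big[(T_t^{-1}(\U-\Gamma)\delta)^2\big]\big|
\leq64\gamma^{-2}\|\delta\|_F^2 ,
\]
and Taylor's formula at $t=1$ bounds $f(0)$.
\end{proof}

\subsection{Choice of the gauge}

The estimates above need $\|S\|\leq1-\gamma$, while $\|S^\zeta\|$ may be
arbitrarily close to $1$. The next two lemmas show that, in a suitable gauge, we
may shrink $S^\zeta$ at small cost.

\begin{lemma}\label{lem:gauge}
For every network $Z$, matching $\sigma$ and $s\in(0,1)$, there is an adapted
gauge $\zeta$ such that $\frac{\dd}{\dd t}L_\emptyset(tS^\zeta)$ is real and
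nonnegative at $t=s$.
\end{lemma}

\begin{proof}
For $z\in\HH$, the map $\phi_z(\alpha)=-(\alpha+\bar z)/(\alpha+z)$ sends $\HH$
conformally onto the unit disc and vanishes at $-\bar z$. It satisfies
$\phi_{-\bar z}(\alpha)=\overline{\phi_z(-\bar\alpha)}$.

Given $\alpha\in\HH^{2n}$, define $\zeta$ by letting $-\overline{\zeta_p}$ be the
hyperbolic midpoint of $\alpha_p$ and $-\overline{\alpha_{\bar p}}$. This gauge is
adapted, and
$\phi_{\zeta_{\bar p}}(\alpha_{\bar p})=-\overline{\phi_{\zeta_p}(\alpha_p)}$.
Define $\Gamma$ and $\beta\in\HH^{2n}$ by
\[
\Gamma_{\bar p}=s\,\phi_{\zeta_p}(\alpha_p),\qquad
\phi_{-\overline{\zeta_p}}(\beta_p)=s\,\Gamma_p .
\]
Then $\Gamma_p\Gamma_{\bar p}$ is real and nonpositive. Let $\alpha'_p$ be the
Schur complement onto $p$ of $Z+\diag(\beta_r\mathbf 1_{r\neq p})$.

Choose $\eta>0$ with $\Im Z\geq\eta$. Then $\Im\alpha_p'\geq\eta$ and
$|\alpha'_p|\leq\|Z\|+\|Z\|^2/\eta$. So the continuous map $\alpha\mapsto\alpha'$
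takes values in a compact convex subset of $\HH^{2n}$. By Brouwer's theorem, we
can fix $\alpha$ with $\alpha'=\alpha$.

We claim that $\Gamma$ is the fixed point for $S=sS^\zeta$. For each $p$, the
definition of $\alpha_p'$ provides a vector $v$ with $v_p=1$, $(Zv)_p=\alpha_p$
and $(Zv)_r=-\beta_rv_r$ for $r\neq p$. Put $x=Y^{-1/2}(Z+\zeta)v$, so that
$S^\zeta x=-Y^{-1/2}(Z+\bar\zeta)v$. Comparing coordinates gives
\[
x_r=\Gamma_r(Sx)_r\quad(r\neq p),\qquad (Sx)_p=\Gamma_{\bar p}\,x_p,\qquad
x_p\neq0 .
\]
This is \eqref{eq:fp}. By Lemma \ref{lem:bethe} and criticality, the derivative
in the statement equals
\[
-\frac1s\tr(\Gamma R)
=-\frac1s\sum_p\frac{\Gamma_p\Gamma_{\bar p}}{1-\Gamma_p\Gamma_{\bar p}}\geq0.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $W_1,W_2\in\M_{2n}(\A)$ have norm less than $1$, and put
$\ell_j(t)=\tr\log(1-tW_j)$. Let $0<\gamma\leq1/4$, $s=1-\gamma$ and
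$s'=1-2\gamma$. Suppose that $\Re\ell_1'(s)\geq0$, and that
$|\ell_1-\ell_2|\leq C\gamma n$ at $s$ and at $s'$. Then
$|\Im\ell_1(1)-\Im\ell_2(1)|\leq C'n\sqrt\gamma$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
The function $2n-2t\ell_j'(t)=\tr[(1+tW_j)(1-tW_j)^{-1}]$ has positive real part
$h_j(t)$ in the unit disc. Herglotz's theorem gives a positive measure $\nu_j$ of
mass $2n$ on the unit circle such that, for $0\leq t<1$,
\[
\ell_j(t)=\int\log(1-t\xi)\,\dd\nu_j(\xi),\qquad
h_j(t)=\int\frac{1-t^2}{|1-t\xi|^2}\,\dd\nu_j(\xi).
\]
Put $I_j=\int\gamma^2|1-s\xi|^{-2}\dd\nu_j$. For $t\in[s',s]$, the numbers
$|1-t\xi|$ and $|1-s\xi|$ are within a factor $2$ of each other. Hence
$\gamma h_j(t)$ is comparable to $I_j$, and so is
\[
\int_{s'}^s\frac{h_j(t)}{2t}\dd t
=n\log\frac s{s'}-\Re\big(\ell_j(s)-\ell_j(s')\big).
\]
The first assumption says that $h_1(s)\leq2n$, so $I_1=O(\gamma n)$. The second
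then gives $I_2=O(\gamma n)$.

For $s\leq t<1$, we have $t-s<\gamma\leq|1-s\xi|$. Therefore the arguments of
$1-t\xi$ and $1-s\xi$ differ by at most $\frac\pi2\gamma/|1-s\xi|$. Integrating,
applying Cauchy--Schwarz and letting $t\to1$, we obtain
$|\Im\ell_j(1)-\Im\ell_j(s)|\leq\frac\pi2\sqrt{2nI_j}=O(n\sqrt\gamma)$. Together
with the assumption at $s$, this proves the lemma.
\end{proof}

\section{Proof of the upper bounds}

\subsection{Preliminary results}

Throughout, $0<\gamma\leq\gamma_0$, where $\gamma_0$ is a sufficiently small
absolute constant. For a matrix $R$ and ports $p,q$, define
\[
\chi_{pq}(R)=\Big(|R_{pq}|^2+|R_{qp}|^2
+\sum_r\big(|R_{rp}R_{qr}|^2+|R_{rq}R_{pr}|^2\big)\Big)^{1/2}.
\]
The first lemma says that a link with small $\chi$ can be closed cheaply.

\begin{lemma}\label{lem:one}
Let $\|S\|\leq1-\gamma$, let $\Gamma$ be its fixed point, and let
$e=(p,q)\in\sigma$. If $\chi_{pq}(R)\leq\gamma^2$, then
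$|L_{\{e\}}(S)-L_\emptyset(S)|\leq C\gamma$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_e\oplus\Gamma'$, $\hat\Gamma=\F\oplus\Gamma'$ and
$S'=S[\{e\}]$. By Lemma \ref{lem:term},
\[
L_{\{e\}}(S)=\tr\log(1-\F S_{ee})+L_\emptyset(S').
\]
We first show that $\Gamma'$ is nearly a fixed point for $S'$. By the resolvent
identity,
\[
\hat R:=S(1-\hat\Gamma S)^{-1}
=R+R_{\cdot e}\big((\F-\Gamma_e)^{-1}-R_{ee}\big)^{-1}R_{e\cdot}.
\]
By \eqref{eq:alg} and $\Delta(R)=\Sigma$, the $2\times2$ matrix
$(\F-\Gamma_e)^{-1}-R_{ee}$ is antidiagonal. Its entries $w_e^{-1}-R_{pq}$ and
$w_e^{-1}-R_{qp}$ have modulus at least $1/4$. Thus
\[
|\hat R_{rr}-R_{rr}|\leq4\big(|R_{rp}R_{qr}|+|R_{rq}R_{pr}|\big).
\]
Outside $e$, the matrix $\hat R$ equals $S'(1-\Gamma'S')^{-1}$, by Lemma
\ref{lem:term}. So Lemma \ref{lem:stab} applies to $(S',\Gamma')$ with
$\|\delta\|_F\leq8\gamma^2$, and gives
$L_\emptyset(S')=\B(S',\Gamma')+O(\gamma^2)$.

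Let $T=S[\Gamma']$, a $2\times2$ matrix. Lemmas \ref{lem:term} and
\ref{lem:bethe} now give
\begin{align*}
L_{\{e\}}(S)-L_\emptyset(S)
&=\tr\log(1-\hat\Gamma S)-\tr\log(1-\Gamma S)+\log w_e+O(\gamma^2)\\
&=\big[\tr\log(1-\F T)-\tr\log(1-\Gamma_eT)+\log w_e\big]+O(\gamma^2).
\end{align*}
The bracket vanishes if $T$ is replaced by $T_0=\diag(\Gamma_q,\Gamma_p)$. Since
$T(1-\Gamma_eT)^{-1}=R_{ee}$ and $T_0(1-\Gamma_eT_0)^{-1}=\Sigma_{ee}$,
\[
T-T_0=(1-T\Gamma_e)(R_{ee}-\Sigma_{ee})(1-\Gamma_eT_0).
\]
This has Frobenius norm at most $4\gamma^2$. By \eqref{eq:lip}, the bracket is
$O(\gamma)$.
\end{proof}

Next we show that a random matching keeps offering such links.

\begin{lemma}\label{lem:greedy}
Let $S_1,S_2$ be fixed scalar matrices on $2n$ ports, of norm at most $1-\gamma$.
Let $0<b\leq n$ and let $\sigma$ be a uniform matching. Outside an event of
probability at most $2^n(C\gamma^{-48}/b)^b$, there is $K\subset\sigma$ with
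$|\sigma\setminus K|\leq b$ and
\[
|L_K(S_k)-L_\emptyset(S_k)|\leq C\gamma n\qquad(k=1,2).
\]
\end{lemma}

\begin{proof}
Say that $\sigma$ is \emph{blocked at} $K\subset\sigma$ if there are diagonal
contractions $\Gamma_1,\Gamma_2$ on the remaining ports such that the matrices
$R_k=S_k[K](1-\Gamma_kS_k[K])^{-1}$ satisfy
\[
\max_{k=1,2}\chi_{pq}(R_k)>\gamma^2\quad\text{for all }(p,q)\in\sigma\setminus K.
\]
If $\sigma$ is not blocked at $K$, take for $\Gamma_k$ the fixed point of
$S_k[K]$. By Lemma \ref{lem:one} and \eqref{eq:schurS}, some link can be added to
$K$ while changing both $L_K(S_k)$ by at most $C\gamma$. Starting from
$K=\emptyset$, we reach the conclusion unless $\sigma$ is blocked at some $K$ with
$|\sigma\setminus K|>b$.

Fix a partial matching $K$ with $n-j$ links. We count its completions that are
blocked at $K$. Each matrix $R=R_k$ has norm at most $1/\gamma$, so for every $p$,
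\begin{equation}\label{eq:rows}
\sum_q\chi_{pq}(R)^2\leq2\|R\|^2+2\|R\|^4\leq4\gamma^{-4}.
\end{equation}
If $R,\tilde R$ correspond to $\Gamma,\tilde\Gamma$, then
$R-\tilde R=R(\Gamma-\tilde\Gamma)\tilde R$, and so
\[
|\chi_{pq}(R)-\chi_{pq}(\tilde R)|\leq4\gamma^{-1}\|R-\tilde R\|
\leq4\gamma^{-3}\|\Gamma-\tilde\Gamma\|.
\]
Round the $4j$ entries of $\Gamma_1,\Gamma_2$ to a fixed $\gamma^5/8$-net of the
closed unit disc. There are at most $(C\gamma^{-10})^{4j}$ outcomes, and the
blocking inequalities survive with $\gamma^2/2$ in place of $\gamma^2$. For each
outcome, \eqref{eq:rows} leaves at most $32\gamma^{-8}$ possible partners for each
left port. Hence $K$ has at most $(C\gamma^{-48})^j$ blocked completions.

There are $\binom nj^2(n-j)!$ choices of $K$ and $n!$ matchings. The failure
probability is therefore at most
\[
\sum_{j>b}\binom nj\frac{(C\gamma^{-48})^j}{j!}
\leq\sum_{j>b}\binom nj\Big(\frac{eC\gamma^{-48}}b\Big)^j .
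\]
This proves the bound, with $eC$ for $C$, when $eC\gamma^{-48}\leq b$. Otherwise
the bound is trivial.
\end{proof}

We can now return to networks, with no restriction on their norm.

\begin{proposition}\label{prop:stage}
Let $Z$ be a network on $2n$ ports, let $0<b\leq n$, and let $\sigma$ be a uniform
matching. Outside an event of probability at most
\[
(4\gamma^{-20})^n\,(C\gamma^{-48}/b)^b,
\]
the following holds. For every real diagonal $X$, there is $K\subset\sigma$ with
$|\sigma\setminus K|\leq b$ and
$|\Phi_K(Z+X)-\Phi_\emptyset(Z+X)|\leq Cn\sqrt\gamma$.
\end{proposition}

\begin{proof}
Let $s=1-\gamma$ and $s'=1-2\gamma$. Lemma \ref{lem:cover} gives a set
$\mathcal N$ of at most $2\gamma^{-20n}$ contractions, depending only on $Z$ and
$\gamma$, such that every scattering matrix of $Z$ is within Frobenius distance
$\gamma^2\sqrt n$ of $\mathcal N$. Apply Lemma \ref{lem:greedy} to $(sS_0,s'S_0)$
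for every $S_0\in\mathcal N$, and exclude all the exceptional events.

Given $X$, let $S$ be the scattering matrix of $Z+X$ in the gauge of Lemma
\ref{lem:gauge}. It is also a scattering matrix of $Z$, as $X$ can be absorbed
into $\Re\zeta$. Choose $S_0\in\mathcal N$ within $\gamma^2\sqrt n$ of $S$, and
let $K$ be the set provided for $S_0$. By \eqref{eq:lip},
$|L_K(tS)-L_\emptyset(tS)|\leq C\gamma n$ for $t\in\{s,s'\}$. Lemma
\ref{lem:boundary}, with $W_1=\U S$ and $W_2=\U_KS$, gives
$|\Im L_K(S)-\Im L_\emptyset(S)|\leq Cn\sqrt\gamma$. We conclude by Lemma
\ref{lem:cayley}.
\end{proof}

For both theorems we may assume, by symmetry, that $B$ is the invariant matrix.
Then $(A,B)$ has the law of $(A,B^\sigma)$, with $\sigma$ uniform and independent.
We condition on $A$ and $B$, so that only $\sigma$ is random. From now on
$a+b=A+U^*B^\sigma U$, and we put
\begin{align*}
\Psi(D)&=\Im\tr\log(D-A-B^\sigma)-\Im\tr\log(D-a-b),\\
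\delta(D)&=G_{A+B^\sigma}(D)-G_{a+b}(D).
\end{align*}
Thus $\Psi(D)=\Phi_\sigma(Z)-\Phi_\emptyset(Z)$ for the network \eqref{eq:Z}, and
$|\Psi|\leq\pi N$.

Let $\eta=\eta(D)$ and let $\Xi\in\D_N$ be a contraction. On $|z|<\eta$, the
function $z\mapsto\Psi(D+z\Xi)$ is the imaginary part of a holomorphic function
with derivative $\tr(\Xi\delta(D))$ at $0$. Its first Fourier coefficient on
$|z|=\eta/2$ gives
\begin{equation}\label{eq:cauchy}
\frac\eta4\,|\tr(\Xi\delta(D))|\leq\frac1{2\pi}\int_0^{2\pi}
\big|\Psi\big(D+\tfrac\eta2e^{i\theta}\Xi\big)\big|\,\dd\theta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\kappa=1/200$.

\paragraph{An exponential moment.}
We claim that, for every deterministic $D$ with $\eta(D)>0$,
\begin{equation}\label{eq:exp}
\E\exp(c|\Psi(D)|)\leq\exp(N^{1-\kappa}).
\end{equation}
Let $Z$ be the network \eqref{eq:Z}, let
$N^{-\kappa}\leq\varepsilon\leq\sqrt{\gamma_0}$, and put $\gamma=\varepsilon^2$.
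Fix a set of $n\geq\varepsilon N$ left ports, and let $K$ consist of the links of
$\sigma$ at the other left ports. Given $K$, the matching $\sigma\setminus K$ is
uniform on the ports of $Z/K$. Proposition \ref{prop:stage} for $Z/K$, with
$b=n/2$, fails with probability at most $(C\gamma^{-44}n^{-1/2})^n$. The
probability that it fails for some such set of ports is at most
\[
\sum_{n\geq\varepsilon N}\binom Nn\big(C\varepsilon^{-88}n^{-1/2}\big)^n
\leq\sum_{n\geq\varepsilon N}\big(C\varepsilon^{-90}N^{-1/2}\big)^n
\leq\sum_{n\geq\varepsilon N}\big(CN^{-1/20}\big)^n .
\]
This is at most $e^{-\varepsilon N}$ once $N$ exceeds an absolute constant.

Outside this event, start from $K_0=\emptyset$ and write
$n_j=|\sigma\setminus K_j|$. As long as $n_j\geq\varepsilon N$, the proposition
and \eqref{eq:schurZ} provide $K_{j+1}\supset K_j$ with
\[
n_{j+1}\leq n_j/2,\qquad
|\Phi_{K_{j+1}}(Z)-\Phi_{K_j}(Z)|\leq C\varepsilon n_j .
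\]
When $n_j<\varepsilon N$, closing all the remaining links costs at most $\pi n_j$,
again by \eqref{eq:schurZ}. Summing, we obtain
\[
\P\big(|\Psi(D)|>C\varepsilon N\big)\leq e^{-\varepsilon N}.
\]
Since $|\Psi|\leq\pi N$, enlarging $C$ makes this valid for all $N$ and all
$\varepsilon\geq N^{-\kappa}$. Integrating the tail gives \eqref{eq:exp}, with
$c=1/(2C)\leq1$.

\paragraph{The Cauchy transform.}
Let $x_j=\frac{c\eta}4\delta(D)_{jj}$, so that $|x_j|\leq1$. For each
deterministic contraction $\Xi\in\D_N$, Jensen's inequality, \eqref{eq:cauchy} and
\eqref{eq:exp} give
\[
\E\exp\Big(\Re\sum_j\Xi_{jj}x_j\Big)\leq\exp(N^{1-\kappa}).
\]
Average this over all $\Xi$ with entries in $\{\pm1,\pm i\}$. Since
\[
\tfrac12(\cosh\Re x+\cosh\Im x)\geq1+|x|^2/4\geq e^{|x|^2/8}\qquad(|x|\leq1),
\]
we get $\E\exp(\sum_j|x_j|^2/8)\leq\exp(N^{1-\kappa})$. Jensen's inequality now
yields $\E\,\Err(D)\leq CN^{-\kappa}$.

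\paragraph{The Kolmogorov distance.}
Let $F$ and $\tilde F$ be the distribution functions of $\mu_{A+B^\sigma}$ and
$\mu_{a+b}$. For $x$ outside a deterministic countable set,
$\Psi((x+i\eta)I)\to\pi N(\tilde F(x)-F(x))$ as $\eta\to0$. Taking one-sided
limits in $x$ and using \eqref{eq:exp}, we find for every real $x$ that
\[
\P\big(|F(x)-\tilde F(x)|>CN^{-\kappa}\big)\leq\exp(-N^{1-\kappa}).
\]
Composing $\sigma$ with a transposition changes $B^\sigma$ by a matrix of rank at
most $2$, hence $F(x)$ by at most $2/N$. Azuma's inequality, applied to the
martingale revealing $\sigma(1),\sigma(2),\dots$, gives
\[
\P\big(|F(x)-\E F(x)|>N^{-\kappa}\big)\leq2\exp(-cN^{1-2\kappa}).
\]
Both bounds also hold for left limits. Apply them at the quantiles of $\E F$ of
levels $j/N$, $1\leq j<N$. By monotonicity, $F$ and $\tilde F$ are then uniformly
within $CN^{-\kappa}$ of $\E F$, outside an event of probability at most
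$CN\exp(-cN^{1-2\kappa})$. This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

Part 1 was proved in Section 3. For part 2 we may take $N$ large. Fix $\eta_0>0$,
and apply Proposition \ref{prop:stage} once, to the network \eqref{eq:Z} with
$D=i\eta_0I$, taking
\[
n=N,\qquad\gamma=(\log N)^{-2},\qquad b=50N\log\log N/\log N .
\]
The failure probability is at most $\exp(-(10-o(1))N\log\log N)$. Closing the
remaining links costs at most $\pi b$. Hence
$\E\sup_X|\Psi(X+i\eta_0I)|\leq Cb$, where $X$ runs over real diagonal matrices.

The function $\Psi$ is bounded, and harmonic in each entry of $D$. By the Poisson
formula, the same supremum bounds $|\Psi(D)|$ whenever $\eta(D)\geq\eta_0$.
Letting $\eta_0\to0$, monotone convergence gives $\E\sup_D|\Psi(D)|\leq Cb$.
Finally, \eqref{eq:cauchy} with the contraction $\Xi=\frac\eta2\delta(D)^*$ gives
$N\Err(D)\leq8\sup_{D'}|\Psi(D')|$ for every $D$. \qed

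\appendix
\section{A covering estimate}

The set of gauges is not compact. Nevertheless, the scattering matrices of a
network form a small set, uniformly in the network.

\begin{lemma}\label{lem:cover}
Let $Z$ be a network on $2n$ ports and $0<\gamma\leq\gamma_0$. There are at most
$2\gamma^{-20n}$ scattering matrices of $Z$ such that every $S^\zeta$ is within
Frobenius distance $\gamma^2\sqrt n$ of one of them.
\end{lemma}

\begin{proof}
Let $\psi_\zeta$ be the vector of all square minors of $Z^\zeta$, including the
empty one.

\emph{Tensor powers span a small space.} Write $\zeta_p=x_p+iy_p$. As a function
of $\zeta$, every minor belongs to
\[
\bigotimes_p\operatorname{span}\{1,\;y_p^{-1/2},\;y_p^{-1},\;x_p/y_p\}.
\]
A product of $k$ of these four functions has the form $(x_p/y_p)^jy_p^{-l/2}$,
with $0\leq j\leq k$ and $0\leq l\leq2(k-j)$. There are $(k+1)^2$ such monomials.
Take $k+1=\lfloor\gamma^{-5}\rfloor$. Then the vectors $\psi_\zeta^{\otimes k}$
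span a space of dimension at most $(k+1)^{4n}\leq d:=\gamma^{-20n}$.

\emph{Distant matrices give nearly orthogonal vectors.} Let $S=S^\zeta$ and
$T=S^{\zeta'}$. By the Cauchy--Binet formula,
$\langle\psi_\zeta,\psi_{\zeta'}\rangle=\det(1+(Z^\zeta)^*Z^{\zeta'})$. Also
\[
(i+Z^\zeta)^*(1+S^*T)(i+Z^{\zeta'})=2\big(1+(Z^\zeta)^*Z^{\zeta'}\big).
\]
Projecting the graph of $T$ on the graph of $S$ and on its orthogonal complement
gives
\[
1+T^*T=(1+T^*S)(1+S^*S)^{-1}(1+S^*T)+(T-S)^*(1+SS^*)^{-1}(T-S).
\]
Set $E=(1+SS^*)^{-1/2}(T-S)(1+T^*T)^{-1/2}$. By the last identity $E$ is a
contraction, and clearly $\|E\|_F\geq\|T-S\|_F/2$. Altogether,
\[
\frac{|\langle\psi_\zeta,\psi_{\zeta'}\rangle|^2}
{\|\psi_\zeta\|^2\|\psi_{\zeta'}\|^2}
=\frac{|\det(1+S^*T)|^2}{\det(1+S^*S)\det(1+T^*T)}
=\det(1-E^*E)\leq e^{-\|T-S\|_F^2/4}.
\]

\emph{Conclusion.} Take $m$ scattering matrices at mutual distances larger than
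$\gamma^2\sqrt n$. Let $G$ be the Gram matrix of the corresponding vectors
$\psi_\zeta^{\otimes k}$, normalized to length one. Its off-diagonal entries have
squared modulus at most $e^{-k\gamma^4n/4}$, which is at most $1/(2d)$ for
$\gamma_0$ small. The usual rank inequality (see \cite{Alo}) gives
\[
m^2=(\tr G)^2\leq\operatorname{rank}(G)\tr(G^2)
\leq d\Big(m+\frac{m^2}{2d}\Big).
\]
Thus $m\leq2d$, and a maximal such family has the required property.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alo} N. Alon, Perturbed identity matrices have high rank: proof and
applications, \emph{Combin. Probab. Comput.} 18 (2009).

\bibitem{Ana} N. Anantharaman, Some relations between the spectra of simple and
non-backtracking random walks, arXiv:1703.03852.

\bibitem{ACDGM} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel and C. Male, Large
permutation invariant random matrices are asymptotically free over the diagonal,
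arXiv:1805.07045.

\bibitem{BBGSS} J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, A
useful formula for periodic Jacobi matrices on trees, arXiv:2309.00437.

\bibitem{BES} Z. Bao, L. Erd\H{o}s and K. Schnelli, Convergence rate for spectral
distribution of addition of random matrices, \emph{Adv. Math.} 319 (2017).

\bibitem{BMS} S. Belinschi, T. Mai and R. Speicher, Analytic subordination theory
of operator-valued free additive convolution and the solution of a general random
matrix problem, \emph{J. Reine Angew. Math.} 732 (2017).

\bibitem{Cha} S. Chatterjee, Concentration of Haar measures, with an application
to random matrices, \emph{J. Funct. Anal.} 245 (2007).

\bibitem{Die} R. Diestel, \emph{Graph Theory}, 5th edition, Springer, 2017.

\bibitem{EH} C. Earle and R. Hamilton, A fixed point theorem for holomorphic
mappings, \emph{Proc. Sympos. Pure Math.} 16 (1970).

\bibitem{EP} P. Erd\H{o}s and L. P\'osa, On independent circuits contained in a
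graph, \emph{Canad. J. Math.} 17 (1965).

\bibitem{GVK} J. Garza-Vargas and A. Kulkarni, Spectra of infinite graphs via
freeness with amalgamation, \emph{Canad. J. Math.} 75 (2023).

\bibitem{Imb} A. Imbert, Convergence rate of the diagonal-valued Cauchy-transform
for permutation invariant random matrices, arXiv:2603.02068.

\bibitem{Kar} V. Kargin, Subordination for the sum of two random matrices,
\emph{Ann. Probab.} 43 (2015).

\bibitem{KS} T. Kottos and U. Smilansky, Periodic orbit theory and spectral
statistics for quantum graphs, \emph{Ann. Physics} 274 (1999).

\bibitem{Mal} C. Male, Traffic distributions and independence: permutation
invariant random matrices and the three notions of independence, \emph{Mem. Amer.
Math. Soc.} 267 (2020).

\bibitem{Voi} D. Voiculescu, Limit laws for random matrices and free products,
\emph{Invent. Math.} 104 (1991).

\end{thebibliography}

\end{document}
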